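# Differencing without Twins: Grouped Fixed Effects with Two Crossed Latent Classifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triad pairwise differencing recovers grouped fixed effects when every unit has a twin, meaning another unit with the same path of unobserved heterogeneity. This paper asks what replaces twins when heterogeneity is the sum of two group effects, each with its own unknown classification, so that all $N$ paths may differ. Represent groups as vertices and units as edges of a bipartite graph. Under a rank condition and unrestricted heteroskedasticity, the slope and the error variances are identified whenever every unit lies on a cycle. The memberships are identified if and only if two explicit connectivity conditions hold. Polynomial-time estimators, which need neither a preliminary slope estimate nor a bound on the number of groups, coincide with the infeasible regression with probability approaching one. On well-connected graphs, $T/\log N\to\infty$ suffices, even with far more groups than periods. Over all identified graphs, polynomial growth of $T$ is both necessary and sufficient for recovering the memberships.

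## 1 Introduction

Let outcomes $y_{it}\in\mathbb R$ and covariates $x_{it}\in\mathbb R^K$ satisfy
$$
y_{it}=x_{it}'\beta+\alpha_{g_it}+\gamma_{h_it}+v_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{1.1}
$$
Unit $i$ belongs to one of $G$ *row groups*, $g_i$, and to one of $H$ *column groups*, $h_i$. Neither classification is observed, and $G$ and $H$ are unknown. The group effects may be correlated with each other and with the covariates. For example, a firm may face the shocks of one latent product market and one latent input market.

With $H=1$, this is the model of Bonhomme and Manresa (2015). Mugnier (2022) estimates it by checking, for each pair of units, whether the difference of their residuals is uncorrelated with the residual of every third unit. Using third units keeps the unknown error variances out of the comparison. The argument relies on every group having at least two members.

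Model (1.1) is also a one-way model, whose groups are the cells $(g_i,h_i)$. However, 30 row groups and 30 column groups can hold 900 units without a single pair of twins. No pairwise difference then removes the heterogeneity. What should replace the two-member condition, and can the two classifications still be told apart? I give three answers.

First, *cycles replace twins*. View unit $i$ as an edge between $g_i$ and $h_i$, so that twins form a cycle of length two. If every edge lies on a cycle, the slope, the error variances, and all differences that remove the group effects are identified (Theorem 3.1). This holds at every parameter value satisfying a rank condition, not only generically. The analogous statement for three classifications is false.

Second, the memberships are identified if and only if the graph satisfies two connectivity conditions (Theorem 3.2). They can then be computed in polynomial time. Every 3-connected graph qualifies, including those in which all groups have just three members.

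Third, the required panel length depends on the graph (Theorem 3.3 and Proposition 3.4). Suppose periods are independent and variables are sub-Gaussian. A complete $\sqrt N\times\sqrt N$ grid is recovered exactly as soon as $T/\log N\to\infty$. Every identified graph is recovered when $T$ is a sufficiently large power of $N$, and some require $T$ to be at least of order $N^2$.

The rank condition is stronger than the pairwise separation used in one-way models. The upper and lower bounds on the worst-case power of $N$ do not match. The analysis is theoretical, and I report no simulations.

**Related Literature.** The closest work is Mugnier (2022). The population version of the triad distance and the two-member condition also appear in Bunea et al. (2020). Chetverikov and Manresa (2022) give another tractable estimator for one classification. Cheng, Schorfheide and Shao (2019) and Cytrynbaum (2020) allow several latent types per unit. Their types govern different parameters, and their estimators solve $k$-means problems with a fixed number of groups. In (1.1), both types shift the same intercept, which creates the identification problem studied here. Treating the effects as interactive (Bai, 2009) takes $G+H-1$ factors on a connected graph, which is infeasible when $G+H>T$.

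With *observed* memberships, differencing along cycles is familiar; see Jochmans (2017) and Huang et al. (2026). That every edge lies on a cycle is the leave-one-out condition of Kline, Saggio and Sølvsten (2020). Theorem 3.1 shows that it still identifies the variances when the graph is unobserved.

The proof of that theorem uses minimum trace factor analysis. Saunderson et al. (2012) show that this method recovers a loading space exactly when some correlation matrix annihilates the space. Their explicit coherence condition, like the row-deletion condition of Anderson and Rubin (1956), requires fewer than $N/2$ factors. Here there can be $N-1$. I obtain the correlation matrix from a theorem of Bermond, Jackson and Jaeger (1983), whose connection with unit vector flows is known in graph theory (see Thomassen, 2014).

Whitney (1933) characterized graphs with the same cycles, and the 3-connected case of Theorem 3.2 follows from his theorem and Theorem 3.1. The exact condition here differs from his because every edge must run from a row group to a column group. My proof adapts the decomposition idea of Tutte (1966). Rajeswaran and Narasimhan (2015) combine subspace estimation, rounding and graph realization to learn flow networks up to Whitney's equivalence. I borrow that sequence for long panels.

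Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

**Notation.** Write $\bar{\mathbb E}[\xi_t]=T^{-1}\sum_t\mathbb E[\xi_t]$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\succeq$ is the semidefinite order. Coordinate vectors are denoted $e_i$. The vectors $y_t,v_t$ and the $N\times K$ matrix $X_t$ stack the units. Let $x_t=\operatorname{vec}(X_t)$ and $z_{it}=(y_{it},x_{it}')'$. Memberships are nonrandom and groups are nonempty. All statements about memberships hold up to relabelling and exchange of the two classifications.

## 2 Three-step estimation

### 2.1 Differences along cycles

The *design* $\mathcal D$ is the directed multigraph whose vertex set $V$ consists of the $G+H$ groups and whose $i$th edge runs from $g_i$ to $h_i$. The *type* of a vertex is row or column. Paths, cycles and connectivity ignore directions.

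Let $B$ have $i$th row $(e_{g_i}-e_{h_i})'$, and let $f_t\in\mathbb R^V$ collect the $\alpha_{gt}$ and the $-\gamma_{ht}$. Then
$$
y_t=X_t\beta+Bf_t+v_t .
$$
The differences that remove both effects form the space $Z=\ker B'$. Alternating the signs $+1$ and $-1$ along a cycle gives an element of $Z$. These elements span $Z$, and the cycles are exactly the minimal supports of its nonzero elements. Let $P$ be the orthogonal projector on $Z$.

### 2.2 Testing short differences against third units

Fix an even integer $L$. Let $\mathcal W_L$ contain the nonzero vectors in $\{-1,0,1\}^N$ that sum to zero and have at most $L$ nonzero entries. For $w\in\mathcal W_L$, let $\widehat r_t(w)$ be the residual from the time-series regression of $w'y_t$ on $X_t'w$. Given a threshold $c_{NT}>0$, define
$$
\widehat d(w)=\max_{k:\,w_k=0}\Big\|\frac1T\sum_{t=1}^T\widehat r_t(w)z_{kt}\Big\|,
\qquad
\widehat Z=\operatorname{span}\{w\in\mathcal W_L:\widehat d(w)\le c_{NT}\}. \tag{2.1}
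$$
An empty maximum is zero. Without covariates, $\widehat d(e_i-e_j)$ is Mugnier's triad distance. With covariates, running one regression per difference removes the need for a preliminary slope estimator.

### 2.3 Finding long differences by trace minimization

When cycles are long, enumeration is replaced by a convex program.

> **Algorithm 1 (Minimum trace differencing).**
>
> 1. Regress $y_t$ on $x_t$. Let $\widehat\Sigma$ be the sample second-moment matrix of the residuals.
> 2. Compute $\widehat\Gamma\in\arg\min\{\operatorname{tr}C: C\succeq0,\ \widehat\Sigma-C\text{ diagonal}\}$.
> 3. Start from $F=\emptyset$. For $i=1,\dots,N$, add $i$ to $F$ if the principal submatrix of $\widehat\Gamma$ on $F\cup\{i\}$ has smallest eigenvalue above $c_{NT}$.
> 4. For $j\notin F$, round $\widehat\Gamma_{FF}^{-1}\widehat\Gamma_{Fj}$ to the nearest integer vector $\widehat m_j$, extended by zeros outside $F$.
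> 5. Return $\widehat Z=\operatorname{span}\{e_j-\widehat m_j:j\notin F\}$.

### 2.4 From differences to memberships

Call two distinct vertices of a graph *tied* if they are adjacent or joined by three internally disjoint paths. A *core* is a maximal set of pairwise tied vertices that has at least three elements.

> **Algorithm 2 (Recovering both classifications from $\widehat Z$).**
>
> 1. Find a connected directed multigraph $\mathcal D^*$ with edges $1,\dots,N$ whose incidence matrix satisfies $\ker B^{*\prime}=\widehat Z$. If it has four vertices, return the $2\times2$ design whose cells are its classes of parallel edges, with opposite cells having equal signs in a four-cycle.
> 2. Solve $B^*\ell=\mathbf 1$ and list the cores of $\mathcal D^*$.
> 3. Give one core the sign $+$ and propagate. Two cores sharing two vertices get the same sign if and only if $\ell$ takes the same set of values on both.
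> 4. Take disjoint copies of the cores. If two cores share a pair of vertices, glue their copies along it. Glue each vertex to itself if the signs agree, and to the other vertex otherwise.
> 5. Place each edge in one core containing both its ends, reversing it if that core has sign $-$. Return its tail as $\widehat g_i$ and its head as $\widehat h_i$.
>
> If a step cannot be carried out, report no memberships.

### 2.5 A cycle-differencing estimator

The estimator has three steps.

1. Compute $\widehat Z$ by (2.1) or by Algorithm 1.
2. Apply Algorithm 2 to obtain the memberships and the numbers of groups.
3. With $\widehat P$ the projector on $\widehat Z$, compute
$$
\widehat\beta=\Big(\sum_tX_t'\widehat PX_t\Big)^{-1}\sum_tX_t'\widehat Py_t .
$$

*Remark 1 (Unidentified memberships).* The third step does not use the second. The results for $\widehat\beta$ therefore hold even when the memberships are not identified.

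*Remark 2 (Computation).* For fixed $K$ and $L$, the tests in (2.1) cost $O(N^2T+N^{L+1})$ operations. Algorithm 1 solves one semidefinite program, whose numerical error I ignore. Appendix A.2 shows that Algorithm 2 runs in polynomial time.

## 3 Identification and large-sample properties

### 3.1 Identification of the slope and the variances

**Assumption 1.**

- (a) Every edge of $\mathcal D$ lies on a cycle.
- (b) $\bar{\mathbb E}[v_t(x_t',f_t')]=0$, and $\Psi=\bar{\mathbb E}[v_tv_t']$ is diagonal.
- (c) The second-moment matrix of $(x_t',f_t',v_t')'$ under $\bar{\mathbb E}$ is finite, with smallest eigenvalue at least some $\lambda>0$.

For $H=1$, part (a) is the two-member condition. Part (b) permits heteroskedasticity across units and periods, as well as predetermined covariates. Part (c) gives each group effect and each unit's covariates some variation of its own. It restricts population moments, so with random effects it does not require $T\ge G+H$.

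A quantity is *identified* if it takes the same value in every structure that satisfies Assumption 1 and generates the observed distribution. Competing structures may have any numbers of groups.

Let $\Sigma$ and $A$ be the second-moment matrices of the residuals of $y_t$ and $f_t$ after linear projection on $x_t$, all under $\bar{\mathbb E}$. Set $\Gamma=BAB'$.

**Theorem 3.1 (Cycles replace twins).** *Under Assumption 1, $\Gamma$ is the unique solution of*
$$
\min\{\operatorname{tr}C:\ C\succeq0,\ \Sigma-C\text{ diagonal}\}.
$$
*Moreover, $\Psi=\Sigma-\Gamma$, $Z=\ker\Gamma$, and $\beta=\bar{\mathbb E}[X_t'PX_t]^{-1}\bar{\mathbb E}[X_t'Py_t]$. All three are therefore identified.*

Assumption 1(a) cannot be dropped. If edge $i$ lies on no cycle, then $e_i=Bu$ for some vector $u$. Adding $\varepsilon uu'$ to $A$ and subtracting a small $\varepsilon$ from $\Psi_{ii}$ leaves Gaussian data unchanged, even when the design is known.

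*Remark 3 (Three classifications).* The analogue of Assumption 1(a) is that every unit enters some valid difference. This is insufficient with three classifications.

Give five units the labels $110,101,011,111,000$. Let $\xi_0,\dots,\xi_3$ be independent standard normal variables, drawn afresh each period, and put $s=\xi_1+\xi_2+\xi_3$. Assign to label $(l_1,l_2,l_3)$ the additive effect $\xi_0-\tfrac23s+\sum_jl_j\xi_j$. Up to scale, the only valid difference is $(1,1,1,-2,-1)$, which involves every unit.

Add independent normal errors, with variance 2 for unit 4 and variance 1 for the others. Units 4 and 5 both have variance $10/3$, and their difference is uncorrelated with units 1, 2 and 3. Exchanging them preserves the distribution but changes both $\Psi$ and $Z$.

### 3.2 Identification of the memberships

Call a design with $G,H\ge2$ *rigid* if the following two conditions hold.

- **(R1)** Deleting any one row group and any one column group leaves a connected graph.
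- **(R2)** For every set $W$ of at least three groups of the same type, some component of $\mathcal D-W$ is adjacent to at least three members of $W$.

**Theorem 3.2 (Exact condition for memberships).** *Let Assumption 1 hold and let $G,H\ge2$. The memberships are identified if and only if $\mathcal D$ is rigid. In that case, Algorithm 2 applied to $Z$ returns them in polynomial time.*

Rigidity depends only on which cells are occupied, so adding twins cannot repair its failure. All complete grids with $G,H\ge2$ are rigid, as are all 3-connected designs.

To see the role of (R2), suppose $G\ge3$ and every column group $h$ has exactly two members, in distinct row groups $a$ and $b$ that depend on $h$. The identity
$$
\alpha_{at}+\gamma_{ht}=-\alpha_{bt}+(\gamma_{ht}+\alpha_{at}+\alpha_{bt})
$$
shows that all these pairs can simultaneously exchange their row groups without changing any outcome. This can happen under (R1): take four row groups and one column group for each pair of them.

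### 3.3 Consistency of estimated differences and memberships

Let $T\to\infty$ with $K$ fixed. The number of units and the design may vary with $T$.

**Assumption 2.** The constant $\lambda$ does not depend on $(N,T)$. For a constant $M$, $\|\beta\|\le M$ and $\max_i\bar{\mathbb E}\|z_{it}\|^2\le M$. For a sequence $\eta_{NT}\to0$,
$$
\max_{i,j}\Big\|\frac1T\sum_tz_{it}z_{jt}'-\bar{\mathbb E}[z_{it}z_{jt}']\Big\|=O_p(\eta_{NT}).
$$

With independent periods, uniformly sub-Gaussian variables and $\log N=o(T)$, Bernstein's inequality gives $\eta_{NT}=\sqrt{\log N/T}$. Serial dependence matters only through this rate.

The next assumption is needed only for the estimator (2.1).

**Assumption 3.** For constants $L$ and $R$:

- (a) $Z\cap\mathcal W_L$ spans $Z$.
- (b) For each $w\in\mathcal W_L$, some $q\in\mathbb R^N$ that vanishes on the support of $w$ satisfies $B'q=B'w$ and $\sum_k|q_k|\le R$.

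Part (b) says that third units can reproduce any heterogeneity left in a difference. Assumption 3 holds in the following cases.

- *One-way designs with twins.* Take $L=R=2$. If $g_i\ne g_j$, replace $i$ and $j$ by their twins. Here $G$ may be as large as $N/2$.
- *Complete grids with $G,H\ge5$.* Take $L=4$ and $R=12$. The ends of each edge are joined by four edge-disjoint paths of length three, and the other edges of $w$ meet at most three of them.
- *Designs whose diameter is at most $L/2$ after deleting any $L$ edges.* A breadth-first spanning tree gives a basis of cycles of length at most $L$. Rerouting each edge of $w$ gives $R=L^2/2$.

**Theorem 3.3 (Exact recovery).** *Under Assumptions 1 and 2, $\Pr(\widehat Z=Z)\to1$ in each of the following cases.*

*(i) Assumption 3 holds, $\widehat Z$ is given by (2.1), $c_{NT}\to0$, and $\eta_{NT}/c_{NT}\to0$.*

*(ii) $\widehat Z$ is given by Algorithm 1, $N^2c_{NT}\to0$, and $N^3\eta_{NT}/c_{NT}^2\to0$.*

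*If the designs are also rigid, both classifications and both numbers of groups are recovered exactly with probability approaching one.*

When $\eta_{NT}=\sqrt{\log N/T}$, case (i) needs only $T/\log N\to\infty$. Case (ii) covers every design satisfying Assumption 1(a), and a valid threshold exists when $T/(N^{14}\log N)\to\infty$. That exponent is not optimized, but some power of $N$ is unavoidable.

**Proposition 3.4 (Some designs need long panels).** *For each $N\ge24$ divisible by 12, there are two Gaussian structures with independent periods and no covariates such that:*

- *both designs are rigid;*
- *both structures satisfy Assumption 1 with $\lambda=1/5$ and have $\mathbb E[y_{it}^2]\le5$;*
- *for any estimator of $G+H$, the two error probabilities sum to at least $1-9\sqrt T/N$.*

### 3.4 Asymptotic distribution

Let $\widetilde\beta$ be the infeasible least squares estimator that controls for the true row-group-by-period and column-group-by-period dummies. Put $n=T\dim Z$, which equals $T(N-G-H+1)$ for a connected design.

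**Corollary 3.5.** *In either case of Theorem 3.3, $\Pr(\widehat\beta=\widetilde\beta)\to1$, whether or not the designs are rigid. If also*
$$
\frac1n\sum_tX_t'PX_t\overset p\to J\succ0
\qquad\text{and}\qquad
\frac1{\sqrt n}\sum_tX_t'Pv_t\overset d\to\mathcal N(0,\Omega),
$$
*then $\sqrt n(\widehat\beta-\beta)\overset d\to\mathcal N(0,J^{-1}\Omega J^{-1})$.*

## 4 Conclusion

The two-member condition behind triad differencing is the simplest case of a cycle condition. With two latent classifications, cycles identify the slope and the variances even when all units have different paths. Rigidity then determines exactly when the classifications themselves can be learned.

Two questions are left open. One is the sharp worst-case power of $N$ for the panel length. The other is whether short panels suffice for well-connected designs with bounded group sizes and no short cycles.

## Appendix A. Proofs of the results

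### A.1 Proof of Theorem 3.1

I use the following theorem of Bermond, Jackson and Jaeger (1983). *If every edge of a multigraph lies on a cycle, there are seven subgraphs, each with all degrees even, such that every edge belongs to exactly four of them.*

Decompose each subgraph into edge-disjoint cycles and alternate signs along each cycle. This gives $w_1,\dots,w_7\in Z\cap\{-1,0,1\}^N$ with
$$
\sum_{s=1}^7w_{si}^2=4\qquad\text{for every }i. \tag{A.1}
$$

Assumption 1(b) gives $\Sigma=\Gamma+\Psi$. Assumption 1(c) gives
$$
u'Au=\min_b\bar{\mathbb E}(u'f_t-b'x_t)^2\ge\lambda\|u\|^2,
$$
so $\ker\Gamma=Z$. Any feasible matrix has the form $C=\Gamma+\Delta$ with $\Delta$ diagonal. By (A.1),
$$
4(\operatorname{tr}C-\operatorname{tr}\Gamma)=\sum_sw_s'\Delta w_s=\sum_sw_s'Cw_s\ge0 .
$$
Equality forces $Cw_s=0$, hence $\Delta w_s=0$, for every $s$. The supports of the $w_s$ cover all units, so $\Delta=0$.

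Finally, $PB=0$ and Assumption 1(b) give $\bar{\mathbb E}[X_t'P(y_t-X_t\beta)]=0$. The matrix $\bar{\mathbb E}[X_t'PX_t]$ is positive definite by Assumption 1(c), because $Z\ne\{0\}$. ∎

### A.2 Proof of Theorem 3.2

#### Necessity

It suffices to find a different design whose incidence matrix $\widetilde B$ has the same range as $B$. Such a design has the same $Z$, so it satisfies Assumption 1(a). Give it the effects
$$
\widetilde f_t=\widetilde B^{+}Bf_t+(I-\widetilde B^{+}\widetilde B)\xi_t,
$$
where $^+$ is the Moore–Penrose inverse and $\xi_t$ is independent standard normal noise. The outcomes are unchanged and Assumption 1(b) holds. The map $(f_t,\xi_t)\mapsto\widetilde f_t$ is onto, so Assumption 1(c) holds for some $\lambda>0$.

There are three cases.

*The design is not 2-connected.* If it is disconnected, merge two row groups from different components. The range is unchanged, because adding a constant to $f$ on one component does not alter $Bf$. If it is connected and has a cut vertex, split that vertex into two copies that separate the graph. The range is unchanged for the same reason. Both operations change $G+H$.

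*The design is 2-connected and (R1) fails at $\{g,h\}$.* Choose a component $\mathcal K$ of $\mathcal D-\{g,h\}$. Switch the type of its vertices and reverse its internal edges. For $k\in\mathcal K$, replace each edge $(g,k)$ by $(k,h)$ and each edge $(k,h)$ by $(g,k)$. The result is a design.

The invertible substitution $\widetilde f_k=f_g+f_h-f_k$ on $\mathcal K$, with other coordinates unchanged, gives $\widetilde B\widetilde f=Bf$. By 2-connectivity, $g$ has an edge to $\mathcal K$ and an edge to another component. These two units no longer share a group, so the design has changed.

*The design is 2-connected and (R2) fails at $W$.* Each component $\mathcal K$ of $\mathcal D-W$ has exactly two neighbours $a,b\in W$, and no edge lies inside $W$. For every component, exchange $a$ and $b$ in all edges joining it to $W$. The invertible substitution
$$
\widetilde f_c=-f_c\quad(c\in W),\qquad \widetilde f_k=f_k-f_a-f_b\quad(k\in\mathcal K)
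$$
gives $\widetilde B\widetilde f=Bf$.

Since $\mathcal D$ is connected and $|W|\ge3$, two components have neighbour sets $\{a,b\}$ and $\{a,c\}$ with $b\ne c$. Take an edge from $a$ to each. After the exchange, these two units share no group.

#### Sufficiency

Let $\mathcal D$ be rigid. If $\mathcal D-g$ were disconnected for a row group $g$, (R1) would force it to have exactly two components, with every column group forming one of them. Since $H\ge2$, this leaves no room for a second row group. The same argument applies to column groups, so $\mathcal D$ is 2-connected.

If $G=H=2$, (R1) says that all four cells are occupied. The two-cycles in $Z$ determine the cells, and the signs of a four-cycle determine which cells are opposite. This determines the design. Assume henceforth that $|V|\ge5$.

By Menger's theorem, two vertices are tied if and only if no set of at most two other vertices separates them. Consequently:

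> $(\ast)$ A set of at most two vertices that separates $b$ from $c$ contains every vertex tied to both.

**Lemma A.1.** *In $\mathcal D$:*

*(i) Any two vertices whose deletion disconnects the graph are tied.*

*(ii) Every core contains both types.*

*(iii) Distinct cores share at most two vertices. If they share two, these have the same type.*

*(iv) Every tied pair lies in a core. Any two cores containing a vertex $a$ are joined by a chain of cores containing $a$, in which consecutive cores share two vertices.*

*Proof.* (i) Suppose $\{a,b\}$ disconnects the graph and is not tied. Every component of $\mathcal D-\{a,b\}$ carries an $a$–$b$ path. A separator of $a$ from $b$ of size at most two therefore consists of vertices $c,d$ in different components.

Each component of $\mathcal D-\{a,b,c,d\}$ is adjacent to at most one of $a,b$ and at most one of $c,d$. By 2-connectivity, it is adjacent to exactly one of each. Such a component exists because $|V|\ge5$, and its two neighbours disconnect the graph. Applying (R1) to this pair, to $\{a,b\}$ and to $\{c,d\}$ shows that all four vertices have the same type. They then violate (R2).

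(ii) Let $W$ be a core. Suppose a component of $\mathcal D-W$ has three neighbours in $W$. A minimal tree joining them through that component has a branch vertex $d\notin W$. From $d$ there are three paths to $W$, disjoint except at $d$.

Fix $a\in W$ and delete at most two vertices other than $a$ and $d$. One of the three paths survives. Its endpoint equals $a$ or is tied to $a$, so $d$ remains connected to $a$. Thus $d$ is tied to all of $W$, contradicting maximality. Hence no component has three neighbours in $W$, and (R2) implies that $W$ contains both types.

(iii) For distinct cores $W,W'$, maximality gives distinct untied vertices $b\in W$ and $c\in W'$. By $(\ast)$, $W\cap W'$ lies in a separator of size at most two. This part holds in any graph. The claim about types follows from (R1).

(iv) I first show that any two vertices $b,c$ tied to $a$ are joined by a chain of vertices tied to $a$, with consecutive members tied. Use induction on their distance in $\mathcal D-a$. There is nothing to prove if they are tied. Otherwise, by $(\ast)$ and 2-connectivity, they are separated by some $\{a,d\}$. By (i), $d$ is tied to $a$. It lies inside a shortest $b$–$c$ path of $\mathcal D-a$, so the induction hypothesis applies to $(b,d)$ and $(d,c)$.

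Each step of such a chain forms a pairwise tied triple with $a$, which extends to a core. Since $a$ has at least two neighbours, both claims follow. ∎

Now let $\mathcal D^*$ be any directed multigraph on the same edges, with no isolated vertices and with $\ker B^{*\prime}=Z$. It need not be a design. The formula $\phi(B'w)=B^{*\prime}w$ defines a linear isomorphism between the ranges of $B'$ and $B^{*\prime}$.

**Lemma A.2.** *For every core $W$ of $\mathcal D$, there are a sign $\epsilon_W$ and an injection $\pi_W$ from $W$ to the vertices of $\mathcal D^*$ such that*
$$
\phi(e_a-e_b)=\epsilon_W\big(e_{\pi_W(a)}-e_{\pi_W(b)}\big),\qquad a,b\in W. \tag{A.2}
$$
*The map $W\mapsto\pi_W(W)$ is a bijection between the cores of the two graphs. Two cores share two vertices if and only if their images do.*

*Proof.* First I show that, for tied $a,b$, the vector $\phi(e_a-e_b)$ is the difference of the coordinate vectors of two tied vertices. This is immediate if $a,b$ are adjacent.

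Otherwise, let $p_1,p_2,p_3$ be the signed indicators of three internally disjoint paths, with $B'p_s=e_a-e_b$. For $s\ne s'$, the vector $p_s-p_{s'}$ has minimal support in $Z$, so it is also a signed cycle of $\mathcal D^*$. In that graph, the edges of $p_s$ therefore form vertex-disjoint paths whose endpoints are the support of $\phi(e_a-e_b)$. Their interior vertices meet no edge of $p_{s'}$.

Write $2k$ for the size of that support. The union of the three edge sets is connected in $\mathcal D^*$. It has $2k$ vertices of degree three, and all its other vertices have degree two. Its cycle space thus has dimension $k+1$. In $\mathcal D$, the same edges have a cycle space of dimension two. Hence $k=1$, and the three edge sets are internally disjoint paths with common ends. The same argument applies to $\phi^{-1}$.

Next fix $a_0\in W$. For $a\in W\setminus\{a_0\}$, write $\phi(e_a-e_{a_0})=e_{\sigma(a)}-e_{\tau(a)}$. The difference of any two of these vectors is again a nonzero difference of coordinate vectors. Any two pairs $(\sigma(a),\tau(a))$ therefore agree in exactly one coordinate.

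They must all agree in the same coordinate. Indeed, two pairs that agree with a third in different coordinates agree with each other in neither. If $\tau$ is constant, take $\epsilon_W=1$, send $a$ to $\sigma(a)$, and send $a_0$ to that constant. If $\sigma$ is constant, take $\epsilon_W=-1$ and exchange the roles. This proves (A.2).

The image of $W$ is pairwise tied. If it were not maximal, applying this construction to $\phi^{-1}$ would enlarge $W$. Thus $\phi$ and $\phi^{-1}$ carry the set of differences $\{e_a-e_b\}$ of a core onto that of a core. Two cores share two vertices exactly when they share a nonzero difference. The remaining claims follow. ∎

*Relative signs.* Let $\iota\in\{0,1\}^V$ indicate the row groups. Since $B\iota=\mathbf 1$ and $B,B^*$ have the same range, $B^*\ell=\mathbf 1$ has a solution. For $u=B'w$, both $\ell'\phi(u)$ and $\iota'u$ equal $\mathbf 1'w$. Hence
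$$
\ell_{\pi_W(a)}-\ell_{\pi_W(b)}=\epsilon_W(\iota_a-\iota_b),\qquad a,b\in W .
$$

Suppose distinct cores $W,W'$ share $\{a,b\}$. By Lemma A.1(iii), $\iota_a=\iota_b$, so $\ell$ takes a single value $\ell_0$ on the shared image pair. By Lemma A.1(ii), its values on $\pi_W(W)$ are exactly $\ell_0$ and $\ell_0+\epsilon_W(1-2\iota_a)$. Therefore
$$
\epsilon_W=\epsilon_{W'}\iff \ell\text{ takes the same values on }\pi_W(W)\text{ and }\pi_{W'}(W'). \tag{A.3}
$$
Moreover, (A.2) gives
$$
\pi_{W'}(a)=\begin{cases}\pi_W(a)&\text{if }\epsilon_W=\epsilon_{W'},\\ \pi_W(b)&\text{otherwise.}\end{cases} \tag{A.4}
$$

*Identification.* By Theorem 3.1, any observationally equivalent design has the same $Z$, so it can serve as $\mathcal D^*$. Take $\ell$ to be its row-group indicator. Every core then has the value set $\{0,1\}$.

By (A.3), Lemma A.1(iv) and connectivity, all signs equal a common $\epsilon$. By (A.4) and Lemma A.1(iv), the maps $\pi_W$ combine into one map $\pi$ on $V$. Summing along paths extends (A.2) to all $a,b\in V$, so $\pi$ is injective. In $\mathcal D^*$, every edge $i$ runs from $\pi(g_i)$ to $\pi(h_i)$ if $\epsilon=1$, and in the opposite direction if $\epsilon=-1$. The two designs coincide up to relabelling and exchange of types.

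*Algorithm 2.* Gaussian elimination on $Z$ yields a spanning tree $F$ and a basis $e_j-m_j$, $j\notin F$. Here $m_j$ is the signed tree path between the ends of $j$. A matrix with such columns is called a network matrix. There is a polynomial-time algorithm that recognizes network matrices and constructs a directed tree and edges realizing them (Bixby and Cunningham, 1980; Schrijver, 1986, Section 20.1). This performs step 1.

Tied pairs are found by maximum flow. Cores are listed by greedily extending each pairwise tied triple, and the extension is unique by the first part of Lemma A.1(iii).

By (A.3), step 3 finds the signs up to a common factor. By (A.4) and Lemma A.1(iv), step 4 glues exactly the copies of each vertex of $\mathcal D$. By (A.2), step 5 returns $\mathcal D$ or its reversal. ∎

### A.3 Proof of Theorem 3.3

**Case (i).** Let $d(w)$ be the population counterpart of $\widehat d(w)$ under $\bar{\mathbb E}$. Each moment entering $\widehat d(w)$ is a signed sum of at most $L^2$ moments covered by Assumption 2. The population moments are uniformly bounded, and $\bar{\mathbb E}[X_t'ww'X_t]\succeq\lambda I$. Matrix inversion is uniformly Lipschitz near such matrices, so
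$$
\max_{w\in\mathcal W_L}|\widehat d(w)-d(w)|=O_p(\eta_{NT}). \tag{A.5}
$$

The population residual is $\rho_t+w'v_t$, where $\rho_t$ is the residual of $w'Bf_t$ after projection on $X_t'w$. If $w_k=0$, Assumption 1(b) gives $\bar{\mathbb E}[(w'v_t)z_{kt}]=0$. Thus
$$
d(w)=\max_{k:\,w_k=0}\|\bar{\mathbb E}[\rho_tz_{kt}]\|,
$$
which vanishes for $w\in Z$.

If $w\notin Z$, then $B'w$ is a nonzero integer vector, and Assumption 1(c) gives $\bar{\mathbb E}[\rho_t^2]\ge\lambda$. Take $q$ from Assumption 3(b). Since $\rho_t$ is orthogonal to $v_t$,
$$
\lambda\le\bar{\mathbb E}[\rho_t\,w'Bf_t]
=\sum_kq_k\bar{\mathbb E}[\rho_t(y_{kt}-x_{kt}'\beta)]
\le R\sqrt{1+M^2}\,d(w).
$$
By (A.5) and the conditions on $c_{NT}$, the accepted vectors are exactly $Z\cap\mathcal W_L$ with probability approaching one. They span $Z$ by Assumption 3(a).

**Case (ii).** *Step 1: sampling error.* Let $Q$ and $\widehat Q$ be the population and sample second-moment matrices of $(x_t',y_t')'$. By Assumption 1(c),
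$$
\bar{\mathbb E}(b'x_t+w'y_t)^2\ge\lambda\big(\|b+\beta\otimes w\|^2+\|w\|^2\big)\ge\frac{\lambda(\|b\|^2+\|w\|^2)}{2+2M^2}.
$$
Also, $\|\widehat Q-Q\|=O_p(N\eta_{NT})$. Hence $(1-\theta)Q\preceq\widehat Q\preceq(1+\theta)Q$ for some $\theta=O_p(N\eta_{NT})$.

The rate conditions imply $N^7\eta_{NT}\to0$, so I may work on the event $N\theta<1$. Minimizing the quadratic forms over $b$ shows that $E=\widehat\Sigma-\Sigma$ satisfies
$$
-\theta\Sigma\preceq E\preceq\theta\Sigma. \tag{A.6}
$$
Put $\delta=\theta NM\le M$. Since $\Sigma_{ii}\le M$, we have $\|E\|\le\delta$ and $\theta\operatorname{tr}\Psi\le\delta$.

*Step 2: stability of trace minimization.* Write $\widehat\Gamma=\Gamma+E+\Delta$ with $\Delta$ diagonal. By (A.6), $\Gamma+E+\theta\Psi\succeq(1-\theta)\Gamma$, so this matrix is feasible. Therefore $\operatorname{tr}\Delta\le\delta$.

The seven vectors in (A.1) satisfy $w_s'\Sigma w_s=w_s'\Psi w_s$. It follows that
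$$
\sum_sw_s'\widehat\Gamma w_s\le4\theta\operatorname{tr}\Psi+4\operatorname{tr}\Delta\le8\delta .
$$
Fix $i$ and choose $w=w_s$ with $|w_i|=1$. By (A.6), $|(Ew)_i|\le\theta(\Sigma_{ii}\,w'\Sigma w)^{1/2}\le\delta$. Since $\Delta w=\widehat\Gamma w-Ew$, the Cauchy–Schwarz inequality for $\widehat\Gamma\succeq0$ gives
$$
|\Delta_{ii}|\le\delta+\sqrt{8\delta(2M+|\Delta_{ii}|)}\le5\delta+4\sqrt{\delta M}+\tfrac12|\Delta_{ii}|.
$$
Thus $|\Delta_{ii}|\le18\sqrt{\delta M}$, and
$$
\|\widehat\Gamma-\Gamma\|\le19\sqrt{\delta M}=O_p(N\sqrt{\eta_{NT}})=o_p(c_{NT}/\sqrt N). \tag{A.7}
$$

*Step 3: rounding.* If an edge set $F$ contains a cycle, then $\Gamma_{FF}$ is singular. Suppose instead that $F$ is a forest and $w$ is supported on it. Each $w_i$ is, up to sign, the sum of the entries of $B'w$ on one side of edge $i$ in its tree. Every vertex has degree at least two, so $|V|\le N$. Hence $\|w\|\le N\|B'w\|$, and $\Gamma_{FF}\succeq\lambda N^{-2}I$.

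By (A.7) and $N^2c_{NT}\to0$, Algorithm 1 therefore selects a maximal forest $F$ with probability approaching one. Its fundamental cycles $e_j-m_j$, $j\notin F$, form a basis of $Z$ with entries in $\{-1,0,1\}$. Uniformly in $j$,
$$
\|\widehat\Gamma_{FF}^{-1}\widehat\Gamma_{Fj}-m_j\|
=\big\|\widehat\Gamma_{FF}^{-1}[(\widehat\Gamma-\Gamma)(e_j-m_j)]_F\big\|
\le\frac{\sqrt N\,\|\widehat\Gamma-\Gamma\|}{c_{NT}}=o_p(1).
$$
Rounding thus recovers every $m_j$.

In both cases, the claim about memberships follows from Theorem 3.2. ∎

### A.4 Proof of Proposition 3.4

Put $m=N/3$. Let $\mathcal D_1$ be the circular ladder with vertices $(s,l)$, where $s\in\{0,\dots,m-1\}$ and $l\in\{0,1\}$. Its edges join $(s,l)$ to $(s+1\bmod m,l)$, and $(s,0)$ to $(s,1)$. The parity of $s+l$ gives the type. The vertices $a=(0,0)$ and $b=(m/2,0)$ have the same type. Merge them to obtain $\mathcal D_0$.

The ladder is 3-connected. Deleting two vertices of $\mathcal D_0$ other than the merged one leaves a quotient of a connected graph. Deleting the merged vertex leaves a cycle and two paths, each path attached to the cycle at all of its $m/2-1\ge3$ vertices. That graph is 2-connected. So $\mathcal D_0$ is also 3-connected, and both designs are rigid.

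Let $\tau_{(s,l)}=2\min(s,m-s)/m$, so that $\tau_a=0$ and $\tau_b=1$. Let $\xi_t$ have independent standard normal coordinates, except that $\xi_{at}=\xi_{bt}$. Let $\zeta_t$, $\zeta_t^*$ and the errors be further independent standard normal variables. For $j\in\{0,1\}$, set
$$
f_t^{(j)}=\xi_t+(\tau-e_b)\zeta_t+j\,\tau\zeta_t^* .
$$
For $j=0$, coordinates $a$ and $b$ coincide. This defines effects on $\mathcal D_0$ with covariance at least $I$. For $j=1$,
$$
\operatorname{Var}(u'f_t^{(1)})=\sum_{k\ne a,b}u_k^2+(u_a+u_b)^2+(\tau'u-u_b)^2+(\tau'u)^2 .
$$
The last two terms sum to at least $u_b^2/2$, and $(u_a+u_b)^2+u_b^2/2\ge(u_a^2+u_b^2)/5$. Both structures therefore satisfy Assumption 1 with $\lambda=1/5$. The coordinates of $\tau$ and $\tau-e_b$ lie in $[0,1]$, so $\mathbb E[y_{it}^2]\le5$.

With $B$ the incidence matrix of the ladder, the outcome covariances satisfy
$$
\Sigma_1=\Sigma_0+(B\tau)(B\tau)',\qquad\Sigma_0\succeq I,\qquad\|B\tau\|^2=8/m .
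$$
Put $\kappa=(B\tau)'\Sigma_0^{-1}B\tau\le8/m$. The Kullback–Leibler divergence of the second sample distribution from the first is
$$
\frac T2\big(\kappa-\log(1+\kappa)\big)\le\frac{T\kappa^2}4\le\frac{144\,T}{N^2}.
$$
By Pinsker's inequality, their total variation distance is at most $9\sqrt T/N$. The two values of $G+H$ differ, which proves the claim. ∎

### A.5 Proof of Corollary 3.5

In each period, $P$ is the residual projector for the two sets of group dummies. The Frisch–Waugh–Lovell theorem gives $\widehat\beta=\widetilde\beta$ whenever $\widehat Z=Z$, and
$$
\widetilde\beta-\beta=\Big(\sum_tX_t'PX_t\Big)^{-1}\sum_tX_t'Pv_t .
$$
Theorem 3.3 and Slutsky's lemma complete the proof. ∎
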